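# Algorithm Portfolios for Noisy Optimization: Removing the Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** A portfolio for noisy optimization shares a budget of evaluations among $M$ solvers and tries to match the best of them. Cauwet, Liu, Rozière and Teytaud proved that $M'$ times the budget of the best solver suffices, where $M'$ is the number of nearly optimal solvers. On a log-log plot, this is a $\log(M')$ shift.

We remove this shift. Under their assumptions, a portfolio with no problem-dependent parameter reduces the factor $M'$ to $1$ in probability, and to $\min(M',2)$ almost surely. If the tolerance defining near-optimality is given, the factor is $1$ almost surely and their stability assumption can be dropped. For regrets close to unknown power laws, the expected regret after $t$ evaluations is uniformly within a factor $1+O(1/\sqrt{\log t})$ of that of the best solver run alone. Lower bounds show that the constant $2$, the rate $1/\sqrt{\log t}$ and our comparison budget are optimal.

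## 1 Introduction

In noisy optimization, one minimizes a function whose values are observed with random errors. Algorithm selection is the task of deciding, during the run, which of several solvers deserves the evaluations.

Suppose that, after $t$ evaluations in total, a portfolio outputs the point that one of its solvers recommended after $n_t$ evaluations. We call $t-n_t$ the *overhead* and $\log(t/n_t)$ the *shift*. This paper determines how small the shift can be when the selected solver has to be a good one.

### 1.1 Noisy optimization

The simple regret of a noisy optimization solver typically decreases as a power of the number of evaluations [2]. The exponent and the constant depend on the problem and on the tuning, and are rarely known in advance.

For stochastic gradient methods, the sharp power law holds for the expected regret, while the regret of a single run keeps fluctuating (Appendix A). We therefore treat both the pathwise regrets considered in [1] and expected regrets.

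### 1.2 Algorithm selection

**Portfolios with lag.** The closest work is that of Cauwet, Liu, Rozière and Teytaud [1]. They observed that recent recommendations are too expensive to compare, and that old ones should be compared instead. Their algorithm NOPA has a $\log(M)$ shift.

Their main result [1, Theorem 2] concerns the variant INOPA. It assumes variance at most $1$, a stability property $P_{as}$ for a tolerance sequence $(\epsilon_n)$, and resampling numbers large enough for this tolerance. At its $n$-th checkpoint $r_n$, INOPA is then within $2\epsilon_{r_n}$ of the best solver, after $M'r_n(1+o(1))$ evaluations. We know of no later improvement of the factor $M'$.

**Noise-free allocation.** György and Kocsis [3] allocate steps among local searches whose values are observed exactly. Sabharwal, Samulowitz and Tesauro [4] prove, for exact observations and a known horizon, that learners which are worse by a fixed margin receive a sublinear budget. In our setting, all solvers may converge to the same value.

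**Bandit literature.** Cella, Gentile and Pontil [5] study noisy losses $a_in^{-\rho}+b_i$, with a known common exponent and a known horizon. Mussi et al. [6] study fixed-budget selection among increasing concave curves. Li [7] obtains optimal competitive ratios for such curves, for the cumulative reward. These results do not give anytime guarantees on the ratio of simple regrets with unknown exponents.

**Borrowed tools.** The lag, and the alternation between selecting a solver and running it, come from [1]. We also use:

- random offsets in a geometric schedule, as in online search [8];
- the median of means [9];
- the fact that a Copeland winner belongs to the Smith set [10];
- learning-curve extrapolation (see e.g. [11]).

Theorems 2 and 4 adapt arguments from identification in the limit [12, 13, 14]. Theorem 6 uses a change of measure in the style of Lai and Robbins [15].

Our contributions are summarized below. They apply to every large $t$, not only to checkpoints.

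| Setting | Guarantee | Matching lower bound |
|---|---|---|
| $P_{as}$, tolerance and variance bound unknown | $t/n_t\to1$ in probability, and $\limsup t/n_t\le\min(M',2)$ a.s. (Theorem 1) | $2$ is optimal (Theorem 4) |
| Tolerance known, $P_{as}$ not assumed | $t/n_t\to1$ a.s. (Theorem 2) | $t/n_t\ge1$ always |
| Approximate power laws, all parameters unknown | Regret ratio $1+O(1/\sqrt{\log t})$, uniformly (Theorem 3) | The rate is optimal (Theorem 5) |
| Unique optimal solver | Overhead below any prescribed $g(t)\gg\log t$ (Theorem 1, Remark 1) | $O(\log t)$ is impossible (Theorem 6) |

### 1.3 Outline of this paper

Section 2 contains the algorithms, the upper bounds and the lower bounds. Section 3 discusses their scope. Appendix A checks the assumptions for a finite-difference gradient method.

## 2 Algorithms and analysis

Sections 2.1 and 2.2 set up the framework. Section 2.3 gives one schedule and three selection rules, which are analysed in Section 2.4.

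### 2.1 Notations

Each evaluation at $x\in\mathcal D$ returns an independent copy of $f(x,\omega)$. We write $F(x)=\mathbb E_\omega f(x,\omega)$ and $F^*=\min F$. We assume $\sup_x \operatorname{Var} f(x,\omega)<\infty$; the bound is unknown to the portfolio.

Each solver $i\in\{1,\dots,M\}$ has a *main run*, with its own independent randomness. After $n$ evaluations, this run recommends $\tilde x_{i,n}$, with simple regret $SR_{i,n}=F(\tilde x_{i,n})-F^*$. As in the theorems of [1], solvers share no information, so these quantities do not depend on the schedule.

### 2.2 Definitions and criteria

**Definition 1 (Portfolio).** A portfolio is a possibly randomized procedure which spends one evaluation at each time $t$, either to advance a run of a solver or at a point of its choice. It then outputs a point that some run of a solver $I_t$ has already recommended, after $n_t\ge1$ evaluations of that run. The simple regret of this point is denoted by $SR^{Port}_t$.

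**Definition 2 (Curves and probes).** We consider two modes.

- *Pathwise mode.* The curve of solver $i$ is $R_i(n)=SR_{i,n}$. A *probe* of $(i,k)$ evaluates $f$ once at $\tilde x_{i,k}$, after advancing the main run to $k$ evaluations if necessary.
- *Mean mode.* The curve is $R_i(n)=\mathbb E\,SR_{i,n}$, and we assume $\sup_{i,n}\operatorname{Var}SR_{i,n}<\infty$. A probe of $(i,k)$ runs a fresh copy of solver $i$ for $k$ evaluations, then evaluates $f$ once at its recommendation.

In both modes, $R^*(n)=\min_iR_i(n)$.

In pathwise mode we condition on the entire main runs, and $\mathbb P$ and $\mathbb E$ are conditional. The curves are thus fixed sequences in both modes. Almost sure statements and convergence in probability remain true once the conditioning is removed.

In both modes, a probe of $(i,k)$ costs at most $k+1$ evaluations. Probes are independent, with mean $F^*+R_i(k)$ and variance at most some unknown $\sigma^2$.

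**Definition 3 (Stability [1]).** Let $\Delta_{i,n}=R_i(n)-R^*(n)$, and let $(\epsilon_n)$ be positive. Property $P_{as}((\epsilon_n))$ holds if there is $n_0$ such that, for all $i$ and all $n_2\ge n_1\ge n_0$,
$$\Delta_{i,n_1}<2\epsilon_{n_1}\ \Longrightarrow\ \Delta_{i,n_2}<2\epsilon_{n_2}.$$
The number $M'$ of [1] is the cardinality of
$$S_\epsilon=\{i:\Delta_{i,n}<2\epsilon_n\text{ for all large }n\}.$$

**Definition 4 (Dominant set).** A nonempty set $S$ of solvers is *dominant* if there is $k_0$ such that $R_i(k)<R_{i'}(k)$ for all $i\in S$, $i'\notin S$ and $k\ge k_0$.

The standard case is that of power laws:
$$R_i(n)=(1+o(1))\,C_in^{-\alpha_i},\qquad C_i>0,\ \alpha_i\ge0. \tag{1}$$
We then let $\alpha^*=\max_i\alpha_i$ and $C^*=\min\{C_i:\alpha_i=\alpha^*\}$. Solver $i$ is *optimal* if $(\alpha_i,C_i)=(\alpha^*,C^*)$.

### 2.3 Portfolio algorithms

#### 2.3.1 SNOPA: sparse random checkpoints

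Fix a non-decreasing sequence of integer *lags* $\ell_j\to\infty$, with $1\le\ell_j\le2^{\lceil j^{3/2}\rceil}$. The checkpoints are
$$r_j=2^{\,j^2+U_j},\qquad j\ge1,$$
where $U_j$ is uniform on $\{1,\dots,j\}$ and independent of everything else. Note that $\ell_j<r_j$ and $r_{j+1}\ge2r_j$.

> **Algorithm 1: Sparse NOPA (SNOPA).**
>
> *Phase 0.* Set $i_0=1$. Advance the main run of solver $1$ to $r_1$ evaluations, and output its recommendations.
>
> *Phase $j=1,2,\dots$*
>
> 1. **Estimation.** For each $i$ and each $k\le\ell_j$, bring the total number of probes of $(i,k)$ up to $j^2\ell_j^3$. Split them into $j^2$ consecutive blocks of size $\ell_j^3$. Let $\mu_i(k)$ be the lower median of the block averages.
> 2. **Selection.** Choose $i_j$ by one of the rules below.
> 3. **Run.** Advance the main run of $i_j$ to $r_{j+1}$ evaluations.
>
> During phase $j$, output $\tilde x_{i_{j-1},r_j}$ until the main run of $i_j$ exceeds $r_j$ evaluations. From then on, output the latest recommendation of that run.

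Because checkpoints are sparse, only the last change of solver has a significant cost. Because they are random, a given time is unlikely to fall just after a change.

In pathwise mode, $SR_t^{Port}=R_{I_t}(n_t)$. In mean mode, $(I_t,n_t)$ depends only on the probes and the $U_j$, so it is independent of the main runs. Hence, in both modes,
$$\mathbb E\,SR^{Port}_t=\mathbb E\,R_{I_t}(n_t). \tag{2}$$

#### 2.3.2 Selection rules

Ties are always broken in favour of the smallest index.

**Rule D (duels).** For a pair $i\ne i'$, call $k\le\ell_j$ *decisive* if $|\mu_i(k)-\mu_{i'}(k)|>2/\ell_j$. The duel is won by the solver with the smaller estimate at the largest decisive $k$. It has no winner if no $k$ is decisive. Select the solver with the most wins.

**Rule T (tolerance).** This rule takes as input a non-negative sequence $(\epsilon_k)$ and a map $h:\mathbb N^*\to\mathbb N^*$. Flag the pair $(i,k)$ if $\max(k,h(k))\le\ell_j$ and
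$$\mu_i(h(k))>\min_{i'}\mu_{i'}(k)+2\epsilon_k+2/\ell_j .$$
Let $\lambda_{i,j}$ be the largest $k$ such that $(i,k)$ is flagged in phase $j$, or $0$ if there is none. Select the solver minimizing $\lambda_{i,j}$.

**Rule E (extrapolation).** This rule uses $\ell_j=2^{\lceil j^{3/2}\rceil}$. For $j<9$, select solver $1$. For $j\ge9$, let $k=2^j$, so that $k^3\le\ell_j$, and set
$$D_i=\mu_i(k)-\mu_i(k^3),\qquad D_i'=\mu_i(k^2)-\mu_i(k^3),\qquad \Phi_i=D_i\,(D_i'/D_i)^{j-1}.$$
Set $\Phi_i=+\infty$ unless $D_i$ and $D_i'$ are both positive. Select the solver minimizing $\Phi_i$.

### 2.4 Theoretical analysis

After some preliminaries, we analyse the three rules in turn (Sections 2.4.2 to 2.4.4). The lower bounds are in Section 2.4.5.

#### 2.4.1 Preliminary

**Proposition 1.** *Under $P_{as}((\epsilon_n))$, the set $S_\epsilon$ is dominant. Under (1), the set of optimal solvers is dominant.*

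*Proof.* Some solver has $\Delta_{i,n_0}=0$, and it belongs to $S_\epsilon$ by $P_{as}$. Again by $P_{as}$, every $i'\notin S_\epsilon$ has $\Delta_{i',n}\ge2\epsilon_n$ for all $n\ge n_0$. This proves the first claim.

Under (1), if $i$ is optimal and $i'$ is not, then $R_{i'}(n)/R_i(n)$ has a limit in $(1,\infty]$. ∎

From now on, we write
$$m=\lfloor\sqrt{\log_2t}\rfloor,\qquad q(t)=2Mm^2\ell_m^5,\qquad \theta(t)=\frac{q(t)}t+2^{1-m}.$$
The probes of phases $1,\dots,m$ cost at most $M\ell_m\cdot m^2\ell_m^3\cdot(\ell_m+1)\le q(t)$ evaluations. The bound on the lags gives $q(t)\le Mt^{o(1)}$. Therefore $\theta(t)=o(1/m)$, uniformly over $M\le\sqrt t$.

**Remark 1.** The comparison budget $q$ can be made smaller than any function $g$ with $g(t)/\log t\to\infty$. Let $\gamma_j=\inf_{t\ge2^{j^2}}g(t)/\log_2t$, for a positive $g$, and take $\ell_j=\max(1,\min(j,\lfloor\gamma_j^{1/6}\rfloor))$. For large $t$, we get $q(t)\le2M\gamma_m^{5/6}\log_2t=o(g(t))$.

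**Lemma 1 (Cost of the schedule).** *Let $t\ge2^9$ satisfy $\theta(t)<1$, and let $J$ be the phase of the $t$-th evaluation. Whatever the selection rule, $J\in\{m-1,m\}$ and*
$$t-n_t\le q(t)+\sum_{l=0}^{J-1}r_{l+1}\mathbf 1\{i_l\ne i_J\}. \tag{3}$$
*Moreover,*
$$\frac{n_t}t\ge\frac{1-\theta(t)}2\qquad\text{and}\qquad \mathbb E\Big[1-\frac{n_t}t\Big]\le\theta(t)+\frac2m. \tag{4}$$

*Proof.* **Step 1: the current phase.** Since $r_{m-1}\le2^{m^2-m}$ and $t\ge2^{m^2}$,
$$r_1+\dots+r_{m-1}\le2r_{m-1}\le2^{1-m}t. \tag{5}$$
Phases $0,\dots,m-2$ therefore use at most $\theta(t)t<t$ evaluations, so $J\ge m-1$. On the other hand, $t\ge r_J>2^{J^2}$, so $J\le m$.

**Step 2: proof of (3).** Probes account for at most $q(t)$ evaluations. The main run of $i_J$ has length at most $n_t$, because $n_t$ is the maximum of this length and $r_J$. Every remaining evaluation was spent on running $i_l$ in a phase $l<J$ with $i_l\ne i_J$. Such a phase contributes at most $r_{l+1}$.

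**Step 3: proof of (4).** By (3) and (5),
$$t-n_t\le\theta(t)\,t+r_m\mathbf 1\{J=m\}.$$
If $J=m$, then $r_m\le n_t\le t$. This gives the first inequality. For the second, $r_m$ is uniform on $m$ distinct powers of two, so
$$\mathbb E\big[r_m\mathbf 1\{r_m\le t\}\big]\le\frac1m\sum_{u\ge0:\,2^u\le t}2^u\le\frac{2t}m.\qquad∎$$

Let $G_j$ be the event that, in phase $j$,
$$|\mu_i(k)-F^*-R_i(k)|\le1/\ell_j\quad\text{for all $i$ and all }k\le\ell_j.$$
By Lemma 1, $I_t\in\{i_{m-2},i_{m-1},i_m\}$ for large $t$. We therefore set $H_t=G_{m-2}\cap G_{m-1}\cap G_m$.

**Lemma 2 (Accuracy of the estimates).** *We have*
$$\mathbb P(G_j^c)\le M\ell_j\,(4\sigma^2/\ell_j)^{j^2/2}.$$
*For every $b>0$, it follows that $\mathbb P(G_j^c)=O(M2^{-bj^2})$ and $\mathbb P(H_t^c)=O(Mt^{-b})$, with constants depending only on $b$, $\sigma$ and the lags. Almost surely, $H_t$ holds for all large $t$.*

*Proof.* By Chebyshev's inequality, a block average is off by more than $1/\ell_j$ with probability at most $\sigma^2/\ell_j$. If the median is off by that much, so are at least half of the $j^2$ independent blocks. This has probability at most $2^{j^2}(\sigma^2/\ell_j)^{j^2/2}$. A union bound over $(i,k)$ gives the first claim.

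The bound equals $4\sigma^2M(4\sigma^2/\ell_j)^{j^2/2-1}$. The other claims follow from $\ell_j\to\infty$, from $t<2^{(m+1)^2}$, and from the Borel–Cantelli lemma. ∎

**Lemma 3 (Rules which settle).** *Assume that there are $i^\circ$ and $j_0$ such that $i_j=i^\circ$ on $G_j$ for all $j\ge j_0$. Then, almost surely, $I_t=i^\circ$ for all large $t$. Moreover, $t-n_t\le q(t)+O(1)$ almost surely and in expectation.*

*Proof.* Let $W=\sum_{l\ge0}r_{l+1}\mathbf 1\{i_l\ne i^\circ\}$. Since $r_{l+1}\le2^{(l+1)(l+2)}$, Lemma 2 gives $\mathbb EW<\infty$.

For large $t$, on $H_t$, we have $I_t=i_J=i^\circ$, and (3) yields $t-n_t\le q(t)+W$. This proves the almost sure claims. Finally,
$$\mathbb E[t-n_t]\le q(t)+\mathbb EW+t\,\mathbb P(H_t^c)=q(t)+O(1).\qquad∎$$

#### 2.4.2 No shift in probability, and a $\log(2)$ shift almost surely

Rule D uses no information on the problem. The following theorem holds for all dominant sets at once, hence for all tolerances satisfying $P_{as}$.

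**Theorem 1 (SNOPA with Rule D).** *Let $S$ be any dominant set, and let $M'=|S|$.*

1. *Almost surely, $I_t\in S$ for all large $t$. Also, $\mathbb P(I_t\notin S)=O(t^{-b})$ for every $b>0$.*
2. *$\mathbb E[1-n_t/t]\le(2+o(1))/\sqrt{\log_2t}$. In particular, $t/n_t\to1$ in probability.*
3. *Almost surely, $\limsup_t t/n_t\le\min(M',2)$.*
4. *If $M'=1$, then $t-n_t\le q(t)+O(1)$ almost surely and in expectation.*

*In particular, under $P_{as}((\epsilon_n))$, these statements hold for $S=S_\epsilon$, and almost surely*
$$R_{I_t}(n_t)<R^*(n_t)+2\epsilon_{n_t}\quad\text{for all large }t.$$

In pathwise mode, the last inequality is the conclusion of [1, Theorem 2]. Items 2 and 3 replace the cost factor $M'$ found there.

*Proof.* We first show that $i_j\in S$ on $G_j$ for large $j$. We may assume $M'<M$.

**Step 1: members of $S$ beat all other solvers.** Take $k_0$ as in Definition 4, and let
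$$\gamma=\min_{i\in S,\ i'\notin S}\big(R_{i'}(k_0)-R_i(k_0)\big)>0.$$
Suppose that $\ell_j>\max(k_0,4/\gamma)$ and that $G_j$ holds. Let $i\in S$ and $i'\notin S$. Then
$$\mu_{i'}(k_0)-\mu_i(k_0)\ge\gamma-2/\ell_j>2/\ell_j,$$
so the largest decisive index $k$ exists and is at least $k_0$. At this index, $R_i(k)<R_{i'}(k)$, hence $\mu_i(k)-\mu_{i'}(k)<2/\ell_j$. Since $k$ is decisive, this difference must be below $-2/\ell_j$, and $i$ wins.

**Step 2: counting wins.** Each member of $S$ has at least $M-M'$ wins. Any other solver has at most $M-M'-1$. Hence $i_j\in S$.

**Step 3: concluding.** Item 1 follows from Step 2 and Lemma 2. Item 2 and the bound $\limsup t/n_t\le2$ follow from (4). If $M'=1$, Lemma 3 gives item 4, and thus $t/n_t\to1$ almost surely. The last claim follows from Proposition 1 and $n_t\to\infty$. ∎

**Application 1 (Exact constant).** *Under (1), with any number of optimal solvers, SNOPA with Rule D satisfies*
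$$\mathbb E\,SR^{Port}_t=(1+o(1))\,C^*t^{-\alpha^*}.$$
*In pathwise mode, $SR_t^{Port}/R^*(t)\to1$ in probability, and $\limsup SR_t^{Port}/R^*(t)\le\min(M',2)^{\alpha^*}$ almost surely, where $M'$ is the number of optimal solvers.*

*Proof.* Let $S$ be the set of optimal solvers. For large $t$, (4) gives $t/3\le n_t\le t$. On $\{I_t\in S\}$, we therefore have
$$t^{\alpha^*}R_{I_t}(n_t)=(1+o(1))\,C^*(t/n_t)^{\alpha^*},$$
with a deterministic bound on the $o(1)$. The pathwise claims now follow from Theorem 1.

The right-hand side is bounded and tends to $C^*$ in probability. The curves are bounded, so the event $\{I_t\notin S\}$ contributes $O(t^{-b})$ to (2) for every $b$. Bounded convergence concludes. ∎

For comparison, the bound of [1] corresponds to the constant $(M')^{\alpha^*}C^*$.

#### 2.4.3 No shift almost surely, for a known tolerance

Given $(\epsilon_k)$ and $h$, say that solver $i$ *fails at $k$* if $R_i(h(k))>R^*(k)+2\epsilon_k$.

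**Theorem 2 (SNOPA with Rule T).** *Assume only that some solver fails finitely often. Then there is a solver $i^\circ$ which fails finitely often and such that, almost surely, $I_t=i^\circ$ for all large $t$. Moreover, almost surely and in expectation,*
$$t-n_t\le q(t)+O(1).$$
*In particular, if $h(k)=k$ and $S_\epsilon\ne\emptyset$, then almost surely, for all large $t$,*
$$R_{I_t}(n_t)\le R^*(n_t)+2\epsilon_{n_t},\qquad\text{with } t=n_t(1+o(1)).$$

*Proof.* Let $\lambda_i$ be the last index at which $i$ fails. Set $\lambda_i=0$ if it never fails, and $\lambda_i=\infty$ if it fails infinitely often. Let $i^\circ$ be the smallest minimizer of $\lambda_i$, so that $\lambda_{i^\circ}<\infty$.

On $G_j$, the quantity $\mu_i(h(k))-\min_{i'}\mu_{i'}(k)$ is within $2/\ell_j$ of $R_i(h(k))-R^*(k)$. Every flagged pair is therefore a true failure. Conversely, a given failure $(i,k)$ is flagged on $G_j$ as soon as
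$$\ell_j\ge\max(k,h(k))\quad\text{and}\quad 4/\ell_j<R_i(h(k))-R^*(k)-2\epsilon_k.$$

Apply this to the last failure of each solver with $0<\lambda_i<\infty$, and to one failure beyond $\lambda_{i^\circ}$ for each solver with $\lambda_i=\infty$. For all large $j$, on $G_j$, we obtain:

- $\lambda_{i,j}=\lambda_i$ if $\lambda_i<\infty$;
- $\lambda_{i,j}>\lambda_{i^\circ}$ otherwise.

Thus $i_j=i^\circ$, and Lemma 3 applies. ∎

**Remark 2.** The other solvers may alternate forever between good and bad behaviour, which $P_{as}$ forbids. In exchange, Rule T reads $(\epsilon_n)$, whereas tuning INOPA only requires a lower bound on it. For power laws, the next application avoids this input.

**Application 2.** *Assume (1) in pathwise mode, with $\alpha^*>0$. Use Rule T with $\epsilon_k=0$ and $h(k)=\lceil(1+\eta_k)k\rceil$.*

1. *If $\eta_k=\eta>0$ is constant, then $\limsup SR_t^{Port}/R^*(t)\le(1+\eta)^{\alpha^*}$ almost surely.*
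2. *If $\eta_k=1/\log(k+2)$, and the $o(1)$ terms of the optimal solvers in (1) are $o(1/\log n)$, then $SR_t^{Port}/R^*(t)\to1$ almost surely.*

*Proof.* In both cases, an optimal solver $i$ satisfies, for large $k$,
$$R_i(h(k))/R^*(k)\le(1+\eta_k)^{-\alpha^*}(1+o(\eta_k))<1.$$
So Theorem 2 applies. Since $R_{i^\circ}(h(k))\le R^*(k)$ for large $k$, we have $\alpha_{i^\circ}=\alpha^*$ and $C^*\le C_{i^\circ}\le(1+\lim_k\eta_k)^{\alpha^*}C^*$. We conclude with $n_t/t\to1$. ∎

#### 2.4.4 A uniform rate

So far, the time needed for the guarantees to take effect depends on the curves. It can be very long when two curves cross late. We now give a bound which involves no gap between solvers.

For $A\ge1$, a family of curves belongs to $\mathcal P(A)$ if, for each $i$, there are $C_i,\alpha_i\in[1/A,A]$ such that
$$\Big|\ln\frac{R_i(n)}{C_in^{-\alpha_i}}\Big|\le A\,n^{-1/A}\qquad\text{for all }n\ge1.$$

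**Theorem 3 (SNOPA with Rule E).** *There are $c$ and $t_0$, depending only on $A$ and $\sigma$, such that for every $M$, every family in $\mathcal P(A)$ and every $t\ge\max(t_0,M^2)$,*
$$\mathbb E\,SR^{Port}_t\le\Big(1+\frac c{\sqrt{\log_2t}}\Big)\min_iR_i(t).$$
*The algorithm knows neither $A$, $\sigma$ nor $t$.*

*Proof.* Write $p_i(n)=C_in^{-\alpha_i}$. In this proof, implied constants depend only on $A$.

**Step 1: $\Phi_i$ predicts $p_i(2^{j^2})$.** Let $k=2^j$. Since $\alpha_i\ge1/A$, we have $R_i(k^3)=O(k^{-1/A})\,p_i(k^2)$. Since $p_i(k^2)\ge A^{-1}2^{-2Aj}$ and $\ell_j\ge2^{j^{3/2}}$, we also have $2/\ell_j\le k^{-1/A}p_i(k^2)$ for $j\ge j_0(A)$.

The unknown $F^*$ cancels in $D_i$ and $D_i'$. Hence, on $G_j$,
$$D_i=p_i(k)\big(1+O(k^{-1/A})\big),\qquad D_i'=p_i(k^2)\big(1+O(k^{-1/A})\big).$$
Both are positive if $j_0(A)$ is large enough. Moreover, $p_i(k)\big(p_i(k^2)/p_i(k)\big)^{j-1}=p_i(2^{j^2})$. Therefore
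$$\ln\Phi_i=\ln p_i(2^{j^2})+O(j2^{-j/A})=\ln p_i(2^{j^2})+O(1/j). \tag{6}$$

**Step 2: the selected solver is still good at time $t$.** Let $j\in\{m-2,m-1,m\}$, and work on $H_t$. For any solver $i$, the function
$$\varphi(x)=\ln p_{i_j}(2^x)-\ln p_i(2^x)$$
is affine, with $|\varphi(0)|\le2\ln A$. By (6) and the choice of $i_j$, we have $\varphi(j^2)\le O(1/m)$.

The ratio $y=(\log_2t)/j^2$ lies between $1$ and $(m+1)^2/(m-2)^2=1+O(1/m)$. Thus
$$\varphi(\log_2t)=y\,\varphi(j^2)+(1-y)\varphi(0)\le O(1/m).$$
It follows that $p_{I_t}(t)\le(1+O(1/m))\min_ip_i(t)$ on $H_t$.

**Step 3: concluding.** Choose $t_0$ so that $\theta(t)\le1/m\le1/3$ for all $t\ge\max(t_0,M^2)$. By (4), $n_t\ge t/3$ and $\mathbb E[1-n_t/t]\le3/m$. On $H_t$, Step 2 and the definition of $\mathcal P(A)$ give
$$\frac{R_{I_t}(n_t)}{R^*(t)}\le\Big(1+O\Big(\frac1m\Big)\Big)\Big(\frac t{n_t}\Big)^A\le1+O\Big(\frac1m\Big)+O\Big(1-\frac{n_t}t\Big).$$
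The expectation of the right-hand side is $1+O(1/m)$.

Outside $H_t$, the ratio is at most $A^2e^{2A}t^A$. By Lemma 2 and $M\le\sqrt t$, we have $\mathbb P(H_t^c)\le t^{-A-1}$ if $t_0(A,\sigma)$ is large enough. Equation (2) concludes. ∎

**Example 1.** Consider any finite family of the gradient methods of Appendix A, with different tunings, on the noisy sphere function. Their pathwise regrets are not of the form $(1+o(1))C_in^{-\alpha_i}$ with constants $C_i>0$, so the applications in [1] do not cover them. Their mean curves belong to some $\mathcal P(A)$. In mean mode, Application 1 and Theorem 3 therefore give the expected regret of the best tuning, including its leading constant.

#### 2.4.5 The remaining losses are necessary

In this section, $\mathcal D=[-1,1]$ and $f(x)=F(x)+\mathcal N$, with standard Gaussian noise. The function $F$ is continuous, with $F(0)=0$ and $F>0$ elsewhere.

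There are two solvers. At step $n$, solver 1 evaluates and recommends $1/n$, and solver 2 does the same with $-1/n$. In both modes, $R_1(n)=F(1/n)$ and $R_2(n)=F(-1/n)$.

The lower bounds apply to every portfolio of Definition 1. Distinct solvers use distinct evaluations, so
$$t\le t'\ \text{ and }\ I_t\ne I_{t'}\quad\Longrightarrow\quad n_t+n_{t'}\le t'. \tag{7}$$

Fix $\alpha>0$. For a continuous positive function $c$ on $[0,1]$, define $F_c(x)=x^\alpha$ and $F_c(-x)=c(x)x^\alpha$ for $x\in[0,1]$. Then (1) holds with $C_1=1$ and $C_2=c(0)$.

**Theorem 4 (The $\log(2)$ shift is necessary).** *Consider a portfolio such that $\mathbb P(I_t\text{ is optimal})\to1$ on every $F_c$ with $c(0)\ne1$. Then there is a function $c$ with $c(0)=1$ such that, almost surely on $F_c$,*
$$\limsup_t\frac t{n_t}\ge2\qquad\text{and}\qquad\limsup_t\frac{SR^{Port}_t}{R^*(t)}\ge2^\alpha.$$

*Proof.* **Step 1: construction.** We build functions $c_p$ with $c_p(0)=1+(-1/4)^p$. The optimal solver $o_p$ for $F_{c_p}$ is then $2$ for odd $p$, and $1$ for even $p$.

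Start with $c_1\equiv3/4$, $T_0=0$ and $\delta_0=1$. Given $c_p$, choose $T_p>T_{p-1}$ such that $\mathbb P(I_{T_p}\ne o_p)\le2^{-p}$ on $F_{c_p}$. Choose $\delta_p\in(0,\delta_{p-1}]$ with $\delta_p^\alpha\sqrt{T_p}\le2^{-p}$, and set
$$c_{p+1}(x)=c_p(x)+5(-1/4)^{p+1}\max(0,1-x/\delta_p).$$
The sup norms of the increments sum to $5/12$. Hence all $c_p$ are at least $1/3$, and they converge uniformly to a continuous positive $c$ with $c(0)=1$. Moreover, $c=c_p$ outside $[0,\delta_p]$, so $\|F_c-F_{c_p}\|_\infty\le\delta_p^\alpha$.

**Step 2: the portfolio changes solver infinitely often.** Consider the laws of the history up to time $T_p$ under $F_c$ and under $F_{c_p}$. By the chain rule, their Kullback–Leibler divergence is at most $T_p\delta_p^{2\alpha}/2$. By Pinsker's inequality, their total variation distance is at most $2^{-p}$.

On $F_c$, we thus have $\mathbb P(I_{T_p}\ne o_p)\le2^{1-p}$. By the Borel–Cantelli lemma, almost surely $I_{T_p}=o_p$ for all large $p$. Hence $I_t\ne I_{t+1}$ infinitely often.

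**Step 3: concluding.** At each change, (7) gives $\min(n_t,n_{t+1})\le(t+1)/2$. This proves the first claim. The second follows because $R^*$ is positive and $R^*(n)\sim n^{-\alpha}$. ∎

**Remark 3.** Every portfolio satisfying item 1 of Theorem 1 satisfies the assumption of Theorem 4, so the constant $2$ in Theorem 1 is optimal. The assumption also holds if $SR_t^{Port}/R^*(t)\to1$ in probability on all $F_c$. Hence no portfolio achieves this convergence almost surely under (1) alone, and some concession of the kind made in Application 2 is unavoidable.

**Theorem 5 (The rate $1/\sqrt{\log t}$ is necessary).** *For an integer $L\ge2$, let $F(x)=x$ and $F(-x)=2x^{1+1/L^2}$ on $[0,1]$. The curves belong to $\mathcal P(2)$. For every portfolio, even one which knows $F$, there is $t\in[2^{L^2-L},2^{L^2+L}]$ such that*
$$\mathbb E\,SR_t^{Port}\ge\Big(1+\frac1{12\sqrt{\log_2t}}\Big)R^*(t).$$

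*Proof.* For integers $-L\le u\le L$, let $t_u=2^{L^2+u}$ and $X_u=SR^{Port}_{t_u}/R^*(t_u)-1$. The curves are decreasing, so $X_u\ge0$. Also, $R_2(t_u)/R_1(t_u)=2^{-u/L^2}$. There are two cases.

- If $I_{t_{-L}}=2$ or $I_{t_L}=1$, then $X_{-L}+X_L\ge2^{1/L}-1\ge2/(3L)$.
- Otherwise, $I_{t_u}\ne I_{t_{u+1}}$ for some $u$. By (7), $n_{t_u}+n_{t_{u+1}}\le t_{u+1}=\frac23(t_u+t_{u+1})$. So $n_{t_v}\le\frac23t_v$ for $v=u$ or $v=u+1$. Both exponents are at least $1$, hence $X_v\ge1/2$.

In both cases,
$$\frac{3L}2(X_{-L}+X_L)+2\sum_{u=-L}^LX_u\ge1.$$
The weights sum to $7L+2\le8L$, so $\mathbb EX_u\ge1/(8L)$ for some $u$. Finally, $L^2\le2\log_2t_u$ and $8\sqrt2<12$. ∎

When the optimal solver is unique, Theorem 1, Application 1 and Remark 1 give the optimal expected regret with overhead below any prescribed $g(t)\gg\log t$. A logarithmic overhead does not even allow the optimal slope.

**Theorem 6 (A superlogarithmic overhead is necessary).** *Consider a portfolio such that $\mathbb E\,SR_t^{Port}\le t^{-\alpha^*+o(1)}$ whenever (1) holds. Let $F(x)=x$ and $F(-x)=\sqrt x$ on $[0,1]$. Then, on $F$, $(t-n_t)/\ln t\to\infty$ in probability.*

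*Proof.* Fix $a\ge1$ and let $\delta=1/(4a)$. Define $F'(x)=x$ and $F'(-x)=\sqrt x\,\min(1,x/\delta)$. Let $P$ and $Q$ be the laws of the history up to time $t$ under $F$ and $F'$.

**Step 1: wrong choices are rare.** Under $F$, $\alpha^*=1$, and choosing solver 2 gives regret at least $t^{-1/2}$. Under $F'$, $\alpha^*=3/2$, and choosing solver 1 gives regret at least $t^{-1}$. By Markov's inequality,
$$P(I_t=2)\le t^{-1/2+o(1)},\qquad Q(I_t=1)\le t^{-1/2+o(1)}.$$

**Step 2: change of measure.** Let $d_u$ be the value of $F-F'$ at the $u$-th evaluated point. Then $d_u^2\le\delta$, and $d_u=0$ at positive points. On the event
$$E=\{I_t=1,\ t-n_t\le a\ln t\},$$
we therefore have $\sum_{u\le t}d_u^2\le\frac14\ln t$.

Let $Z_u$ be the $u$-th noise variable under $Q$. The likelihood ratio $\Lambda=dP/dQ$ is $\exp\big(\sum_u(d_uZ_u-d_u^2/2)\big)$, so
$$\Lambda^2=\exp\Big(\sum_u(2d_uZ_u-2d_u^2)\Big)\cdot\exp\Big(\sum_ud_u^2\Big).$$
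The first factor has mean $1$ under $Q$, because $d_u$ is determined before $Z_u$ is drawn. By the Cauchy–Schwarz inequality,
$$P(E)^2\le Q(E)\,\mathbb E_Q[\Lambda^2\mathbf 1_E]\le t^{-1/2+o(1)}\,t^{1/4}\to0.$$
Thus $P(t-n_t\le a\ln t)\le P(E)+P(I_t=2)\to0$, for every $a\ge1$. ∎

## 3 Conclusion

The asymptotic cost of a portfolio need not grow with the number of nearly optimal solvers. With no information on the problem, the $\log(M')$ shift of [1] disappears in probability, and for power laws also in expected regret. Almost surely, a $\log(2)$ shift can recur at rare times, and this is unavoidable if an exactly optimal solver must be selected. A known tolerance removes it. On approximate power laws, the best uniform rate at which an anytime portfolio approaches its best solver is $1/\sqrt{\log t}$.

These results are theoretical, and we report no experiments. The parameters were chosen for short proofs, and the resulting threshold $t_0$ in Theorem 3 is very large. The lower bounds concern portfolios which output a recommendation of one of their solvers. Whether sharing information between solvers can circumvent them remains open.

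## Appendix A: A finite-difference gradient method

We justify Example 1 by a classical computation in the style of [16].

Let $f(x)=\|x\|^2+\mathcal N$ on $\mathbb R^d$. Consider Fabian's algorithm with two points per axis, that is, the Kiefer–Wolfowitz method. It starts from a fixed $x_1\ne0$. At iteration $k$, it uses gain $a/k$ and difference step $c/k^\gamma$, with $0<\gamma<1/2$. Each iteration costs $2d$ evaluations, and
$$x_{k+1}=\Big(1-\frac{2a}k\Big)x_k-\frac{a\,k^{\gamma-1}}{\sqrt2\,c}\,\xi_k,$$
where the $\xi_k$ are independent standard Gaussian vectors. Let $\alpha=1-2\gamma$ and $B=da^2/(2c^2)$, and assume $\kappa=4a-\alpha>0$.

**The mean curve.** The positive sequence $v_k=\mathbb E\|x_k\|^2$ satisfies
$$v_{k+1}=(1-2a/k)^2v_k+Bk^{-1-\alpha}.$$
Setting $w_k=k^\alpha v_k-B/\kappa$, we get
$$w_{k+1}=\big(1-\kappa/k+O(k^{-2})\big)w_k+O(k^{-2}).$$
By induction, $w_k=O(k^{-\beta})$ for any $0<\beta<\min(1,\kappa)$. Since $k=\lfloor n/(2d)\rfloor+1$ after $n$ evaluations,
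$$\mathbb E\,SR_n=\frac{B(2d)^\alpha}\kappa\,n^{-\alpha}\big(1+O(n^{-\beta})\big).$$
Any finite family of such curves belongs to $\mathcal P(A)$ for $A$ large enough. As $x_k$ is Gaussian, $\operatorname{Var}\|x_k\|^2\le2v_k^2$. This is bounded, as the mean mode requires.

**The pathwise curve.** The covariance of $x_k$ is a multiple of the identity, and its mean is $O(k^{-2a})=o(k^{-\alpha/2})$. Hence $k^\alpha\|x_k\|^2$ converges in law to $\frac B{\kappa d}\chi^2_d$. This limit is not degenerate, so $n^\alpha SR_n$ does not converge almost surely to a constant.
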